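\documentclass[11pt,a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\by{\mathbf{y}}
\def\mF{\mathcal{F}}

\begin{document}
\title{A Short Proof of the Class Growth Bound for Adaptive Sequential
Inference in Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tsiligkaridis and Forsythe on the
number of classes created by sequential Dirichlet process clustering with an
adaptive concentration parameter. If a certain likelihood ratio is at most
$\zeta$ and the predictive density is within Kullback-Leibler divergence
$\delta$ of the data density, then $n$ samples produce
$O_P(\log^{1+\zeta\sqrt{\delta/2}} n)$ classes. The proof is one induction on
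the expected number of classes. It uses only calculus and the Cauchy-Schwarz
and Markov inequalities, and it needs no auxiliary process or exponential
moment. The same computation shows that the rate holds almost surely.
\end{abstract}

\section{Introduction} \label{sec:intro}
Dirichlet process mixture models (DPMM) cluster data without fixing the number
of classes in advance. The rate at which classes appear is governed by a
concentration parameter $\alpha$ \cite{Antoniak}. Under the prior with fixed
$\alpha$, the number of classes among $n$ samples is asymptotic to
$\alpha\log n$ \cite{Korwar}. Ascolani \cite{Ascolani} recently obtained
logarithmic growth under the exact posterior, for data from a finite location
mixture and sufficiently large fixed $\alpha$.

Streaming data call for single-pass approximations to the posterior, such as
the sequential updating and greedy search (SUGS) of Wang and Dunson
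\cite{Wang} and the variational method of Lin \cite{Lin}. Tsiligkaridis and
Forsythe \cite{TF} introduced an adaptive version of SUGS, called ASUGS, in
which $\alpha$ is proportional to the current number of classes. Each new
class then makes further classes more likely. Their main result
\cite[Theorem 2]{TF} shows that, under two conditions on the predictive
density, this feedback produces at most polylogarithmic growth.

The only earlier proof of that theorem known to us is the original one
\cite[Appendices D--F]{TF}. It first compares the class count with an
auxiliary P\'olya urn through a stochastic ordering lemma. It then bounds the
mean of a likelihood ratio using convex duality for relative entropy,
Hoeffding's lemma and an optimization over a free parameter. A conditional
independence argument separates this ratio from the urn, and a further lemma
estimates the resulting product.

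In this paper, we prove the theorem with the same hypotheses and exponent by
induction on the mean of the class count itself. The urn, the ordering lemma
and the conditional independence argument are not needed. The Cauchy-Schwarz
inequality takes the place of duality, Hoeffding's lemma and the optimization,
and the induction hypothesis is chosen so that no product appears.

The plan of bounding the mean likelihood ratio and then a first moment is due
to \cite{TF}, and our tools are classical. We pass through Pinsker's
inequality \cite{Pinsker,Csiszar}, which we prove in place by the
second-derivative argument familiar from convex optimization (see, e.g.,
\cite{Nesterov}). Normalizing a class count by a deterministic sequence is
standard for the two-parameter Chinese restaurant process
\cite{Pereira,Bercu}, and the localization in our almost sure extension is of
the kind used by Robbins and Siegmund \cite{Robbins}.

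Section \ref{sec:framework} describes the model. Section \ref{sec:growth}
states the theorem and two complements and discusses the hypotheses, and
Section \ref{sec:conclusion} concludes. The entire proof of the theorem is in
Appendix A. Appendices B and C concern only the complements.

\section{Sequential Clustering Framework} \label{sec:framework}
We recall the setting of \cite{TF}. Observations $\by_1,\by_2,\ldots\in\RR^d$
are drawn independently from a density $p_T$. After $n$ observations there are
$k_n$ classes, and $r_n=k_n-1$ is the number of innovations. Class $h$ has
$m_n(h)$ members and predictive density $L_{n+1,h}$, while a new class has the
prior predictive density $L_0$. The fitted mixture (written
$\tilde L_{n+1,K_+}$ in \cite{TF}) and the likelihood ratio are
\begin{equation*}
  \tilde L_{n+1}=\sum_{h=1}^{k_n}\frac{m_n(h)}{n}L_{n+1,h},
  \qquad l_{n+1}=\frac{L_0}{\tilde L_{n+1}} .
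\end{equation*}
Given $\lambda>0$, ASUGS sets its concentration parameter to
$\alpha_n=k_n/(\lambda+\log n)$ and opens a new class for $\by_{n+1}$ with
probability
\begin{equation*}
  \tau_n=\frac{\alpha_n\, l_{n+1}(\by_{n+1})}{n+\alpha_n\, l_{n+1}(\by_{n+1})}.
\end{equation*}
In particular,
\begin{equation} \label{eq:tau}
  \tau_n\le \frac{k_n\, l_{n+1}(\by_{n+1})}{n(\lambda+\log n)} .
\end{equation}
The right side is the quantity $(r_n+1)/a_n$ of \cite{TF}.

\subsection{The Innovation Process} \label{sec:process}
The theorem applies to any process with the following structure. Let $\mF_n$
denote the history through step $n$. It determines $\by_n$, the count
$k_n=r_n+1$ and a probability density $\tilde L_{n+1}$. The next observation
$\by_{n+1}$ is independent of $\mF_n$ and has density $p_T$. The count starts
at $k_1=1$ and evolves by
\begin{equation} \label{eq:transition}
  k_{n+1}-k_n\in\{0,1\},\qquad
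  \PP(k_{n+1}=k_n+1\mid\mF_n,\by_{n+1})=\tau_n .
\end{equation}
We define $\alpha_n$ and $l_{n+1}$ as above, with $l_{n+1}=0$ where
$\tilde L_{n+1}=0$. The probability densities $p_T$, $L_0$ and $\tilde L_{n+1}$
are otherwise arbitrary. No Gaussian or conjugate form is assumed.

\section{Growth Rate of Class Count \& Concentration Parameter}
\label{sec:growth}
In this section, $D(p\,\|\,q)=\int p\log(p/q)$ denotes the Kullback-Leibler
divergence. The following is \cite[Theorem 2]{TF} with an explicit constant.
Taking $N\ge4$ loses nothing, since the hypotheses persist when $N$ is
increased.

\begin{thm} \label{thm:main}
Consider a process as in Section \ref{sec:process}. Let $N\ge4$, and suppose
that for every $n\ge N$ the bound (\ref{eq:tau}) holds and, almost surely,
\begin{enumerate}
  \item $l_n(\by_n)\le\zeta$,
  \item $D(p_T\,\|\,\tilde L_n)\le\delta$.
\end{enumerate}
Then $\EE[k_n]\le N\log^{1+\zeta\sqrt{\delta/2}}n$ for all $n\ge N$, and
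\begin{equation} \label{eq:rates}
  r_n=O_P\big(\log^{1+\zeta\sqrt{\delta/2}}n\big),\qquad
  \alpha_n=O_P\big(\log^{\zeta\sqrt{\delta/2}}n\big).
\end{equation}
\end{thm}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

The two conditions enter only through the mean likelihood ratio
\begin{equation*}
  b_n=\EE[\,l_{n+1}(\by_{n+1})\mid\mF_n]=\int l_{n+1}\,p_T .
\end{equation*}
If the data followed $\tilde L_{n+1}$, this mean would be at most
$\int L_0=1$. Passing from $\tilde L_{n+1}$ to $p_T$ moves a mass of at most
$\sqrt{\delta/2}$, and each unit of mass adds at most $\zeta$. Hence
$b_n\le c=1+\zeta\sqrt{\delta/2}$. The expected count then has relative growth
at most $c/(n\log n)$ per step, which is the logarithmic derivative of
$\log^c n$. The same reasoning applies along individual sample paths.

\begin{cor} \label{cor:as}
Consider a process as in Section \ref{sec:process} that satisfies
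(\ref{eq:tau}) for $n\ge N$, and let $c\ge0$. Almost surely on the event that
$b_n\le c$ for all large $n$, the ratio $k_n/\log^c n$ has a finite limit. In
particular, under the hypotheses of Theorem \ref{thm:main}, both bounds in
(\ref{eq:rates}) hold almost surely with $O$ in place of $O_P$.
\end{cor}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

The bound $\sqrt{\delta/2}$ on the mass moved is Pinsker's inequality. The
next result, with $f(\delta)=\sqrt{\delta/2}$, shows that Theorem
\ref{thm:main} contains that inequality with its sharp constant. Thus any
proof of the theorem for general densities also proves Pinsker's inequality.

\begin{prop} \label{prop:converse}
Let $f:[0,\infty)\to[0,\infty)$ be such that the hypotheses of Theorem
\ref{thm:main} always imply $r_n=O_P(\log^{1+\zeta f(\delta)}n)$. Then
$\int_A(p-q)\le f(D(p\,\|\,q))$ for every measurable set $A$ and all
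probability densities $p,q$ with $D(p\,\|\,q)<\infty$.
\end{prop}
\begin{proof}
The proof is given in Appendix C.
\end{proof}

\subsection{Discussion}
Condition 1 is restrictive. Consider the Gaussian model of \cite{TF}, with a
normal-Wishart prior having $\nu$ degrees of freedom. A class with $m$ members
has a Student predictive density of exact order $\|\by\|^{-(\nu+m+1)}$ as
$\|\by\|\to\infty$. The density $L_0$ has $m=0$ and every existing class has
$m\ge1$, so $l_n(\by)\to\infty$ as $\|\by\|\to\infty$. If $p_T$ has unbounded
support, as a Gaussian mixture does, then no finite $\zeta$ satisfies
Condition 1 almost surely. This is why it matters that Theorem \ref{thm:main}
is proved for general densities.

Corollary \ref{cor:as} does not require a bounded likelihood ratio. In the
Gaussian model $l_{n+1}$ grows polynomially in $\by$, so each $b_n$ is finite
when $p_T$ is a finite Gaussian mixture. We do not address whether the
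sequence $b_n$ stays bounded along a run of ASUGS.

\section{Conclusion} \label{sec:conclusion}
We proved the growth theorem of Tsiligkaridis and Forsythe by an elementary
bound on the mean likelihood ratio and one induction. Because the argument
works with the class count directly, it also gives the same rates almost
surely.

\appendix

\section{Appendix A}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $c=1+\zeta\sqrt{\delta/2}$ and let $n\ge N$.

\medskip\noindent\emph{The mean likelihood ratio.}
Condition on $\mF_n$ and write $p=p_T$, $q=\tilde L_{n+1}$. By Condition 2,
$p$ vanishes almost everywhere on $\{q=0\}$, so we integrate over $\{q>0\}$
only. Let $p_t=(1-t)q+tp$. Taylor's formula for $t\mapsto p_t\log(p_t/q)$
gives, pointwise,
\begin{equation*}
  p\log\frac pq=p-q+\int_0^1(1-t)\,\frac{(p-q)^2}{p_t}\,dt ,
\end{equation*}
both sides being zero where $p=0$. Since $\int p_t=1$, the Cauchy-Schwarz
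inequality gives $\int(p-q)^2/p_t\ge\|p-q\|_1^2$ for $0\le t<1$. Integrating
the identity over $\by$ therefore yields Pinsker's inequality,
$\frac12\|p-q\|_1^2\le D(p\,\|\,q)\le\delta$.

Let $g=\min(l_{n+1},\zeta)$. Then $b_n=\int gp$ by Condition 1, while
$gq\le L_0$ and $|g-\zeta/2|\le\zeta/2$. Since $\int(p-q)=0$,
\begin{equation} \label{eq:mean}
  b_n=\int gq+\int\Big(g-\frac\zeta2\Big)(p-q)
  \le 1+\frac\zeta2\sqrt{2\delta}=c \qquad\text{a.s.}
\end{equation}

\medskip\noindent\emph{The induction.}
As $k_n$ is $\mF_n$-measurable, (\ref{eq:tau}) and (\ref{eq:transition}) give
\begin{equation} \label{eq:drift}
  \EE[k_{n+1}\mid\mF_n]=k_n+\EE[\tau_n\mid\mF_n]
  \le\Big(1+\frac{b_n}{n\log n}\Big)k_n .
\end{equation}
On the other hand,
\begin{equation} \label{eq:log}
  \log^c n=\log^c(n-1)+\int_{n-1}^n\frac{c\log^c x}{x\log x}\,dx
  \ge\Big(1+\frac{c}{n\log n}\Big)\log^c(n-1).
\end{equation}
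The bound $\EE[k_n]\le N\log^c(n-1)$ holds at $n=N$, because $k_N\le N$ and
$\log(N-1)>1$. By (\ref{eq:mean})--(\ref{eq:log}) it passes from $n$ to $n+1$.
Hence $\EE[k_n]\le N\log^c n$ and $\EE[\alpha_n]\le N\log^{c-1}n$ for all
$n\ge N$, and Markov's inequality gives (\ref{eq:rates}).\footnote{If $k_1$ is
an arbitrary positive integer-valued random variable, the same induction
applies to $k_n/k_1$ and again gives (\ref{eq:rates}).}
\end{proof}

\section{Appendix B}
\begin{proof}[Proof of Corollary \ref{cor:as}]
Inequality (\ref{eq:drift}) does not use Conditions 1 and 2, and
(\ref{eq:log}) holds for every $c\ge0$. Fix $M\ge\max(N,4)$. For $n\ge M$, let
$E_n$ be the event that $b_j\le c$ for all $M\le j<n$, and put
\begin{equation*}
  X_n=\frac{k_n\mathbf 1_{E_n}}{\log^c(n-1)} .
\end{equation*}
Since $E_{n+1}\in\mF_n$ and $E_{n+1}\subseteq E_n$, (\ref{eq:drift}) and
(\ref{eq:log}) give $\EE[X_{n+1}\mid\mF_n]\le X_n$. By Doob's theorem, a
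nonnegative supermartingale converges almost surely to a finite limit. Thus
$k_n/\log^c n$ has a finite limit almost surely on the event that $b_j\le c$
for all $j\ge M$. The union over $M$ gives the first claim, and the second
follows from (\ref{eq:mean}).
\end{proof}

\section{Appendix C}
\begin{proof}[Proof of Proposition \ref{prop:converse}]
Let $\delta=D(p\,\|\,q)$. If $\int_Aq=0$, then $\int_Ap=0$ and the claim is
trivial. Otherwise take
\begin{equation*}
  \zeta=\Big(\int_Aq\Big)^{-1},\qquad p_T=p,\qquad \tilde L_n=q,\qquad
  L_0=\zeta q\mathbf 1_A .
\end{equation*}
Conditions 1 and 2 hold, and $b_n$ equals the constant $b=\zeta\int_Ap$.
Choose $N\ge4$ with $\log N\ge\zeta$. Set $\tau_1=1$ and $\tau_n=0$ for
$1<n<N$, so that $r_N=1$. For $n\ge N$, define $\tau_n$ by equality in
(\ref{eq:tau}). This is a probability because $k_n\le n$.

An innovation lowers $1/r_n$ by $1/(r_nk_n)$. Hence, for $n\ge N$,
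\begin{equation*}
  \EE\Big[\frac1{r_{n+1}}\Bigm|\mF_n\Big]
  =\frac1{r_n}\Big(1-\frac{b}{n(\lambda+\log n)}\Big).
\end{equation*}
Using $1-x\le e^{-x}$ and comparing the resulting sum with an integral, we get
\begin{equation*}
  \EE\Big[\frac1{r_n}\Big]
  \le\exp\Big(-\int_N^n\frac{b\,dx}{x(\lambda+\log x)}\Big)
  =\Big(\frac{\lambda+\log N}{\lambda+\log n}\Big)^{b}.
\end{equation*}
Thus $1/r_n=O_P(\log^{-b}n)$. Multiplying by the assumed bound on $r_n$ gives
$1=O_P(\log^{1+\zeta f(\delta)-b}n)$, so $b\le1+\zeta f(\delta)$. Dividing by
$\zeta$ gives $\int_Ap\le\int_Aq+f(\delta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Antoniak}
C.~E. Antoniak, \emph{Mixtures of Dirichlet processes with applications to
Bayesian nonparametric problems}, Annals of Statistics \textbf{2} (1974),
1152--1174.

\bibitem{Ascolani}
F.~Ascolani, \emph{Posterior concentration and adaptation of the mixing
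measure in Dirichlet process mixtures}, arXiv:2606.29109, 2026.

\bibitem{Bercu}
B.~Bercu and S.~Favaro, \emph{A martingale approach to Gaussian fluctuations
and laws of iterated logarithm for Ewens-Pitman model}, arXiv:2404.07694,
2024.

\bibitem{Csiszar}
I.~Csisz\'ar, \emph{Information-type measures of difference of probability
distributions and indirect observations}, Studia Scientiarum Mathematicarum
Hungarica \textbf{2} (1967), 299--318.

\bibitem{Korwar}
R.~M. Korwar and M.~Hollander, \emph{Contributions to the theory of Dirichlet
processes}, Annals of Probability \textbf{1} (1973), 705--711.

\bibitem{Lin}
D.~Lin, \emph{Online learning of nonparametric mixture models via sequential
variational approximation}, Advances in Neural Information Processing Systems
26, 2013, pp.~395--403.

\bibitem{Nesterov}
Yu.~Nesterov, \emph{Smooth minimization of non-smooth functions}, Mathematical
Programming \textbf{103} (2005), 127--152.

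\bibitem{Pereira}
A.~Pereira, R.~I. Oliveira, and R.~Ribeiro, \emph{Concentration in the
generalized Chinese restaurant process}, arXiv:1806.09656, 2018.

\bibitem{Pinsker}
M.~S. Pinsker, \emph{Information and Information Stability of Random Variables
and Processes}, Holden-Day, 1964.

\bibitem{Robbins}
H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative
almost supermartingales and some applications}, Optimizing Methods in
Statistics, Academic Press, 1971, pp.~233--257.

\bibitem{TF}
T.~Tsiligkaridis and K.~W. Forsythe, \emph{Adaptive low-complexity sequential
inference for Dirichlet process mixture models}, Advances in Neural
Information Processing Systems 28, 2015; arXiv:1409.8185. Theorem and appendix
labels refer to the arXiv version.

\bibitem{Wang}
L.~Wang and D.~B. Dunson, \emph{Fast Bayesian inference in Dirichlet process
mixture models}, Journal of Computational and Graphical Statistics \textbf{20}
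(2011), 196--216.

\end{thebibliography}

\end{document}
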